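\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\sets}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\UU}{\mathbb U}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\avg}{\operatorname{avg}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\textbf{Facets for Optimal Classification Trees:\\ How Many Datapoints Does a Cut Need?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex hull of the Benders' master problem for optimal classification trees. Aghaei, G\'omez and Vayanos showed that every infeasible integer point is cut off by a facet involving one datapoint. We extend this result to all points. If a fractional point has entropy $H$ and is more than $\varepsilon$ away from the hull, then it is cut off by a facet involving at most $\max\{1,\lceil H/(2\varepsilon^2)\rceil\}$ datapoints, and we give a procedure that finds one. Integer points are the case $H=0$. The constant $1/2$ is best possible. In particular, for two classes, depth $d$ and a large number $F$ of features, on the order of $2^d\ln F/\varepsilon^2$ datapoints per cut suffice for an accuracy gap of $\varepsilon$, and that many are needed on random data. We also give a closed-form family of facets that couple several datapoints. It contains the original Benders' cuts and can be separated exactly at fractional points.
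\end{abstract}

\section{Introduction}

\subsection{Motivation \& Related Work}

A classification tree routes each datapoint through a sequence of binary tests and then predicts its label. Mixed-integer programming (MIP) can be used to find the most accurate tree of a given depth, and its performance depends on how well the convex hull of the feasible set is approximated. We ask which facets of this hull are needed for a good approximation, and how to generate them.

\paragraph{Single-Datapoint Cuts.} \citet{agv20} model each datapoint by a max-flow problem and apply Benders' decomposition. At an integer solution of the master problem, their algorithm follows a misclassified datapoint down the tree and returns an inequality that we call a \emph{path cut}. Their main theorem states that path cuts are facet-defining, see also the journal version \citep{agv25}. Related flow and cut formulations are studied by \citet{alston}.

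\paragraph{Cuts with Several Datapoints.} \citet{tfw} add valid inequalities for datapoints that have different labels but agree on most features, and \citet{keegan} use related ``equivalent point'' inequalities. \citet{michini} obtain facets for the routings of trees with multivariate splits. \citet{hca} describe a convex hull for depth one and a single feature. The last two works concern polyhedra different from ours.

\paragraph{Extended Formulations.} Optimal trees can be computed by dynamic programming \citep{nijssen}, and dynamic programs yield extended formulations \citep{martin}. \citet{tufan} give an exact formulation of this kind, with a number of variables of order $F^d$ for fixed depth. It has no variables for datapoints and does not identify the facets in the space of the master problem.

\paragraph{Discussion \& Motivation.} Path cuts suffice at integer points, but they need not separate fractional ones. A natural remedy is to let a cut involve $m$ datapoints. \citet{dmw15,dmw18} analyze cuts with few nonzero coefficients for general polytopes and for stochastic MIPs. Here the coefficients of the tree variables are unrestricted, and only the number of datapoints is limited. We are not aware of earlier facet results for this master problem with $m>1$, or of bounds on how large $m$ must be.

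\subsection{Proposed Approach \& Contributions}

Our contributions are as follows.
\begin{enumerate}[label=\emph{(\alph*)}]\setlength\itemsep{0em}
\item We give closed-form facets for sets of datapoints with distinct labels, together with an exact combinatorial separation method (Theorem~\ref{thm:closed}). The main theorem of \citet{agv20} is the case of one datapoint and one path.
\item Our main result (Theorem~\ref{thm:main}) extends facet generation from integer points to arbitrary points. It bounds the number of datapoints in the separating facet by the entropy of the point, with the best possible constant.
\item On random data, we determine the gap left by \emph{all} valid inequalities with $m$ datapoints, up to a factor $(2^d-2)/(2^d+2)$ (Theorem~\ref{thm:random}).
\end{enumerate}
We rely on three known techniques. The separation procedure in \emph{(b)} combines the dual of a dynamic program \citep{martin} with polarity, in the spirit of \citet{conforti}. The upper bound adapts information-theoretic generalization bounds \citep{russo,xu,bu}. The lower bound uses a truncated second moment, as in the multivariate covering lemma \citep{elgamal}. Its main difficulty is that a single fractional point must serve all sets of $m$ datapoints at once. The paper is theoretical, and we report no experiments.

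We describe the polyhedron in \S\ref{sec:poly}, the closed-form facets in \S\ref{sec:closed}, and the general results in \S\ref{sec:general}. Two proofs are deferred to the appendix.

\section{The Decision Tree Polyhedron}\label{sec:poly}

\subsection{Problem Formulation}

Each datapoint $i\in\sets I$ has features $x^i\in\{0,1\}^{\sets F}$ and a label $y^i\in\sets K$. Let $F=|\sets F|$ and $K=|\sets K|$. We work on the complete binary tree of depth $d\ge1$, with root~$1$, internal nodes $\sets N$ and leaves $\sets L$. If node $n\in\sets N$ branches on $f$, it sends datapoint $i$ to its left child $\ell(n)$ if $x^i_f=0$, and to its right child $r(n)$ otherwise. For $S\subseteq\sets I$ and $e\in\{0,1\}$, let $S^e_f=\{i\in S:x^i_f=e\}$.

Variable $b_{nf}$ indicates that $n\in\sets N$ branches on $f$, and $w_{nk}$ indicates that $n\in\sets N\cup\sets L$ predicts $k$. We write $u=(b,w)$. Its entries are $u_{na}$, where $a$ ranges over the decisions available at $n$. Let
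\[
\Delta=\Big\{u\ge0:\ \sum_a u_{na}\le1\ \ \forall n\in\sets N\cup\sets L\Big\}.
\]
A \emph{tree} is an integer point $T\in\Delta$. A node with no decision is \emph{idle}. We set $c^i(T)=1$ if datapoint $i$, following the branchings from the root, reaches a node that predicts $y^i$, and $c^i(T)=0$ otherwise. The polyhedron studied by \citet{agv20} is
\[
\sets P=\operatorname{conv}(\sets H_\le),\qquad \sets H_\le=\{(T,g):\ T\text{ is a tree},\ g\in\mathbb R^{\sets I},\ g\le c(T)\}.
\]
It is full-dimensional, since it contains all $(u,g)$ with $u\in\Delta$ and $g\le0$. The master problem maximizes $(1-\lambda)\sum_ig^i-\lambda\sum_{n,f}b_{nf}$, where $\lambda\in[0,1]$ is a regularization weight.

\subsection{Structure of the Facets}

Consider the cone
\[
\sets Q=\{(\alpha,\pi)\ge0:\ \alpha^\top c(T)\le\pi^\top T\text{ for all trees }T\}.
\]
We identify $(\alpha,\pi)$ with the inequality $\alpha^\top g\le\pi^\top u$. A \emph{cut} is an element of $\sets Q$ with $\alpha\ne0$. Its \emph{support} is $\{i:\alpha_i>0\}$, and its \emph{order} is the size of its support. For $J\subseteq\sets I$, let $\sets Q_J$ be the face of $\sets Q$ on which $\alpha_i=0$ for all $i\notin J$.

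\begin{lemma}\label{lem:cone}
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0em}
\item An element of $\sets Q$ defines a facet of $\sets P$ if and only if it spans an extreme ray of $\sets Q$. Every other facet is given by a constraint $\sum_au_{na}\le1$.
\item Let $u\in\Delta$ and $J\subseteq\sets I$. The following are equivalent: $(u,g)$ satisfies all facet-defining cuts with support in $J$; $(u,g)$ satisfies all inequalities in $\sets Q_J$; there is a random tree $T$ with $\E T=u$ and $\E c^i(T)\ge g^i$ for all $i\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\alpha^\top g\le\pi^\top u$ is valid, then $\alpha\ge0$ because $g$ is unbounded below, and $\pi\ge0$ because $\Delta\times\{0\}\subseteq\sets P$. So $\sets Q$ is the cone of all valid inequalities that are tight at the origin. By polarity, its extreme rays are the facets through the origin.

Now let $\alpha^\top g\le\gamma+\pi^\top u$ define a facet that is not given by any constraint $\sum_au_{na}\le1$. Again $\alpha\ge0$, and $\gamma\ge0$ since $0\in\sets P$. For each node $n$, the facet contains a point $(T,g)\in\sets H_\le$ at which $n$ is idle. Giving $n$ the decision $a$ does not decrease $c(T)$, so $\pi_{na}\ge0$. For $n=1$ we have $g\le0$, and hence $0\ge\alpha^\top g=\gamma+\pi^\top T\ge\gamma$. Thus $\gamma=0$, which proves (i).

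The face $\sets Q_J$ is generated by extreme rays of $\sets Q$, and those with $\alpha=0$ are satisfied because $u\ge0$. This gives the first equivalence in (ii). The second follows by applying (i) to the dataset restricted to $J$, whose cone is $\sets Q_J$.
\end{proof}

Facet-defining cuts remain so if $g\ge0$ is imposed. Indeed, such a facet is not contained in $\{w_{1k}=0\}$, so for each $k$ it contains a point $(T,c(T))$ whose root predicts $k$. The average of these points has $g>0$.

Membership in $\sets Q_J$ can be certified node by node. Let $\sets S_1=\{J\}$, and let $\sets S_{\ell(n)}$ and $\sets S_{r(n)}$ consist of the sets $S_f^0$ and $S_f^1$, respectively, for $S\in\sets S_n$ and $f\in\sets F$. Note that $|\sets S_n|\le\min\{2^{|J|},F^d\}$.

\begin{lemma}\label{lem:pot}
Let $(\alpha,\pi)\ge0$ with $\alpha_i=0$ for $i\notin J$. Then $(\alpha,\pi)\in\sets Q_J$ if and only if there is $v\ge0$ with
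\begin{subequations}\label{eq:pot}
\begin{align}
v_n(S)+\pi_{nk}&\ge\textstyle\sum_{i\in S:\,y^i=k}\alpha_i&&\forall n\in\sets N\cup\sets L,\ S\in\sets S_n,\ k\in\sets K,\label{eq:pot1}\\
v_n(S)+\pi_{nf}&\ge v_{\ell(n)}(S_f^0)+v_{r(n)}(S_f^1)&&\forall n\in\sets N,\ S\in\sets S_n,\ f\in\sets F,\label{eq:pot2}\\
v_1(J)&=0.
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Let the datapoints of $S$ enter at node $n$. Let $v^*_n(S)$ be the maximum, over all decisions in the subtree of $n$, of the $\alpha$-weight classified correctly minus the $\pi$-cost of the decisions. Since $\pi\ge0$, all nodes below an idle or predicting node may be left idle. Distinguishing the decision at $n$ shows that $v^*$ is the smallest nonnegative solution of \eqref{eq:pot1}--\eqref{eq:pot2}. Finally, $(\alpha,\pi)\in\sets Q_J$ holds exactly when $v_1^*(J)=0$.
\end{proof}

\section{Facets in Closed Form}\label{sec:closed}

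Cuts of order one do not describe $\sets P$, even at depth one.

\begin{example}\label{ex:one}
Let $\sets N=\{1\}$, $\sets L=\{2,3\}$, $x^1=(0,1,0)$, $x^2=(0,1,1)$, $y^1=1$ and $y^2=2$. Consider the point with $b_{11}=b_{12}=1/2$, with $w_{n1}=w_{n2}=1/2$ at both leaves, and with $g=(1,1)$. For either datapoint, $u$ is the average of two trees that classify it correctly. So the point satisfies all cuts of order one. It is not in $\sets P$, because features 1 and 2 do not distinguish the datapoints.
\end{example}

Let $J\ne\emptyset$ be a set of datapoints with pairwise distinct labels. Call a set of nodes \emph{admissible} if it contains the root and, for each of its other nodes $n$, it contains the parent of $n$ and some feature sends all of $J$ from the parent to $n$. Let $\nu_n(S)$ be the largest number of datapoints of $S$ that a subtree rooted at $n$ can classify correctly. For admissible sets $\sets U\subseteq\sets W$, define
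\begin{equation}\label{eq:v}
v_n(S)=\begin{cases}0&\text{if }n\in\sets U,\\ \min\{|S|,1\}&\text{if }n\in\sets W\setminus\sets U,\\ \nu_n(S)&\text{if }n\notin\sets W,\end{cases}
\end{equation}
and consider the inequality
\begin{equation}\label{eq:nested}
\sum_{i\in J}g^i\ \le\ \sum_{n\in\sets U}\sum_{i\in J}w_{ny^i}+\sum_{n\in\sets W\cap\sets N}\sum_{f\in\sets F}\Big(v_{\ell(n)}(J_f^0)+v_{r(n)}(J_f^1)-v_n(J)\Big)b_{nf}.
\end{equation}

\begin{theorem}\label{thm:closed}
Inequality \eqref{eq:nested} is valid for $\sets P$. It is facet-defining if $|J|=1$ or $\sets U\ne\sets W$. Given $J$ and any point $(u,g)$, a most violated inequality among these facets can be found with $\sets O\big(|J|\,F\,(2^d+d\,2^{|J|})\big)$ operations.
\end{theorem}

The proof is in Appendix~\ref{app:closed}. Two special cases connect the theorem to earlier work.

First, let $J=\{i\}$, and let $\sets U=\sets W$ be the nodes that $i$ visits in some tree. The right hand side of \eqref{eq:nested} then sums $w_{ny^i}$ along this path, together with all $b_{nf}$ that would send $i$ off the path. This is the path cut, so we recover Theorem~1 of \citet{agv20}. Their proof sets the prediction variables of internal nodes to zero, whereas ours keeps them.

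Second, let $\sets U=\{1\}$, let $\sets W$ be the largest admissible set, and let $\sets F'$ be the features that are not constant on $J$. The coefficient of $b_{nf}$ is $1-v_n(J)$ for $f\notin\sets F'$, and at most $|J|-v_n(J)$ for $f\in\sets F'$. Together with $u\in\Delta$, inequality \eqref{eq:nested} therefore implies
\[
\sum_{i\in J}g^i\le1+(|J|-1)\sum_{n\in\sets N}\sum_{f\in\sets F'}b_{nf},
\]
which is the feature-activated inequality of \citet{tfw} for the set $J$.

\begin{example}[Example~\ref{ex:one} Continued]
With $J=\{1,2\}$, $\sets U=\{1\}$ and $\sets W=\{1,2\}$, we obtain the facet $g^1+g^2\le w_{11}+w_{12}+b_{11}+b_{12}+2b_{13}$. At the given point, its left hand side is $2$ and its right hand side is $1$.
\end{example}

\section{Generating Facets at Arbitrary Points}\label{sec:general}

\subsection{Separation Procedure \& Main Result}

We now drop all assumptions on $J$. Given $(u,g)$, consider the linear program
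\begin{equation}\label{eq:lp}
\max_{\alpha,\pi,v\ge0}\Big\{\alpha^\top g-\pi^\top u:\ \eqref{eq:pot},\ \ \mathbf 1^\top\alpha+\mathbf 1^\top\pi=1,\ \ \alpha_i=0\ \ \forall i\notin J\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{Facet separation}\label{alg:sep}
\textbf{Input:} a point $(u,g)$ with $u\in\Delta$, and a set $J\subseteq\sets I$.\\
\textbf{Output:} a violated cut with support in $J$, or $-1$.
\begin{algorithmic}[1]
\State Solve \eqref{eq:lp}. If its value is at most $0$, \textbf{return} $-1$.
\State Among the optimal solutions, maximize $(\alpha,\pi)$ lexicographically.
\State \textbf{return} $\alpha^\top g\le\pi^\top u$.
\end{algorithmic}
\end{algorithm}

How large $J$ must be depends on how fractional $u$ is. At each node $n$, the vector $u$ defines a probability distribution over the decisions and the idle state. Let $h_n(u)$ be its Shannon entropy, in natural logarithms. We define the \emph{entropy} of $u$ as
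\[
H(u)=\sum_{n\in\sets N\cup\sets L}h_n(u)-\max_{n\in\sets N\cup\sets L}h_n(u).
\]
It vanishes at integer points. Since it is at most the sum of $h_n(u)$ over $n\ne1$, we have
\begin{equation}\label{eq:hmax}
H(u)\le H_{\max}:=(2^d-2)\ln(F+K+1)+2^d\ln(K+1).
\end{equation}
We call $(u,g)$ \emph{$\varepsilon$-infeasible} if $u\in\Delta$ and $(u,g-\varepsilon\mathbf 1)\notin\sets P$. Every point outside $\sets P$ with $u\in\Delta$ is $\varepsilon$-infeasible for some $\varepsilon>0$.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0em}
\item Algorithm~\ref{alg:sep} returns a violated cut whenever one with support in $J$ exists. All its cuts are facet-defining for $\sets P$, and every facet-defining cut is returned for some input. Its running time is polynomial in the input size and $\min\{2^{|J|},F^d\}$.
\item If $(u,g)$ is $\varepsilon$-infeasible, then the algorithm returns a cut for some $J$ with
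\[
|J|\le\max\Big\{1,\Big\lceil\frac{H(u)}{2\varepsilon^2}\Big\rceil\Big\}.
\]
\item The constant in (ii) is optimal. For all $C\in(0,1/2)$ and $m_0\ge0$, there are an instance, an $\varepsilon>0$ and an $\varepsilon$-infeasible point that satisfies every cut of order at most $m_0+CH(u)/\varepsilon^2$.
\end{enumerate}
\end{theorem}

For integer $u$, part (ii) gives a violated facet of order one, as in \citet{agv20}. The bound does not depend on $|\sets I|$. We prove (i) now, (ii) in \S\ref{sec:upper} and (iii) in \S\ref{sec:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Lemma~\ref{lem:pot}, the feasible set of \eqref{eq:lp} projects onto the polytope $\{(\alpha,\pi)\in\sets Q_J:\mathbf 1^\top\alpha+\mathbf 1^\top\pi=1\}$. So the value is positive exactly when an inequality of $\sets Q_J$ is violated, and such an inequality has $\alpha\neq0$. The lexicographic optimum is a vertex of this polytope. It spans an extreme ray of $\sets Q$ and defines a facet by Lemma~\ref{lem:cone}. It is found by solving one linear program per coordinate, which gives the running time.

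Conversely, take a facet-defining cut with support $J$, and a point in the relative interior of the facet. Increase $g^i$ slightly for some $i\in J$. No other facet is violated, so this cut is returned.
\end{proof}

\subsection{Few Datapoints Suffice}\label{sec:upper}

Let $\sets P_m$ be the set of points with $u\in\Delta$ that satisfy all cuts of order at most $m$. By Lemma~\ref{lem:cone}(ii), such points satisfy every valid inequality that involves at most $m$ of the variables $g^i$. We write $D(\cdot\|\cdot)$ for relative entropy, $\kl(p\|q)$ for the relative entropy between Bernoulli distributions, and $I(\cdot\,;\cdot)$ for mutual information. See \citet{cover} for their standard properties.

We use the following observation. If $X$ is a discrete random variable and $T$ is a random tree with $\E[T\mid X]=u$, then
\begin{equation}\label{eq:info}
I(X;T)\le H(u).
\end{equation}
Indeed, the entropy of $T$ is at most $\sum_nh_n(u)$. Its conditional entropy given $X$ is at least that of the decision at any one node $n$, which equals $h_n(u)$.

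\begin{proposition}\label{prop:kl}
Let $(u,g)\in\sets P_m$, and let $\alpha$ be a probability vector on $\sets I$. There is $(u,\hat g)\in\sets P$ with $\hat g\ge0$ such that either $\alpha^\top g\le\alpha^\top\hat g$ or $\kl(\alpha^\top g\,\|\,\alpha^\top\hat g)\le H(u)/m$.
\end{proposition}

\begin{proof}
For each $J$ with $|J|\le m$, let $\mu_J$ be the law of the random tree given by Lemma~\ref{lem:cone}(ii). Draw $i_1,\dots,i_m$ independently from $\alpha$, and then draw $T$ from $\mu_{\{i_1,\dots,i_m\}}$. Set $\hat g=\E c(T)$. Since $\E T=u$, we have $(u,\hat g)\in\sets P$. By symmetry, independence of the draws and \eqref{eq:info},
\[
m\,I(i_1;T)=\sum_{j=1}^mI(i_j;T)\le I(i_1,\dots,i_m;T)\le H(u).
\]
Under the joint law of $(i_1,T)$, the event $c^{i_1}(T)=1$ has some probability $p\ge\alpha^\top g$. Under the product of the marginals, it has probability $\alpha^\top\hat g$. The data processing inequality gives $\kl(p\|\alpha^\top\hat g)\le H(u)/m$. The claim follows because $\kl(\cdot\|q)$ is nondecreasing on $[q,1]$.
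\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $m$ be the stated bound. If no set of size at most $m$ yields a cut, then $(u,g)\in\sets P_m$. By Lemma~\ref{lem:cone}, the point $(u,g-\varepsilon\mathbf 1)$ violates a cut $(\alpha,\pi)$, which we scale so that $\mathbf 1^\top\alpha=1$. With $\hat g$ from Proposition~\ref{prop:kl}, we get $\alpha^\top g-\varepsilon>\pi^\top u\ge\alpha^\top\hat g$. Pinsker's inequality $\kl(p\|q)\ge2(p-q)^2$ then gives $2\varepsilon^2<H(u)/m$, a contradiction.
\end{proof}

To improve the objective bound, there is no need to enumerate the sets $J$: one random set is enough. Write $\avg(g)=\sum_ig^i/|\sets I|$.

\begin{proposition}\label{prop:sample}
Let $\lambda<1$, $\varepsilon>0$, $u\in\Delta$ and $g\in[0,1]^{\sets I}$. Suppose that the objective value of $(u,g)$ exceeds the optimum of the master problem by at least $(1-\lambda)\varepsilon|\sets I|$. If $J$ consists of $m$ independent uniform draws from $\sets I$, then Algorithm~\ref{alg:sep} returns a violated facet with probability at least $1-\exp(H(u)-m\varepsilon^2/2)$.
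\end{proposition}

\begin{proof}
Suppose that the algorithm returns $-1$ with probability $q>0$. Draw $X=(i_1,\dots,i_m)$ conditionally on this event, and then draw $T$ from the law given by Lemma~\ref{lem:cone}(ii). Call the joint law $\PP$. Let $\PP'$ be the law under which $T$ has the same marginal, while $X$ is uniform on $\sets I^m$ and independent of $T$. By \eqref{eq:info},
\[
D(\PP\|\PP')=\ln(1/q)+I(X;T)\le\ln(1/q)+H(u).
\]
Let $Z=\sum_j\big(c^{i_j}(T)-g^{i_j}\big)-m\avg(c(T)-g)$. Since $(u,\E c(T))\in\sets P$, the hypothesis gives $\avg(\E c(T)-g)\le-\varepsilon$. Hence $\E_\PP Z\ge m\varepsilon$. Under $\PP'$ and given $T$, the variable $Z$ is a sum of $m$ independent centered terms, each in an interval of length $2$. Hoeffding's lemma gives $\ln\E_{\PP'}e^{\varepsilon Z}\le m\varepsilon^2/2$. The variational inequality $\E_\PP[\varepsilon Z]\le D(\PP\|\PP')+\ln\E_{\PP'}e^{\varepsilon Z}$ now yields $\ln(1/q)\ge m\varepsilon^2/2-H(u)$.
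\end{proof}

\subsection{Fewer Datapoints Do Not Suffice}\label{sec:lower}

Let $z^*$ and $z_m$ be the maxima of $\avg(g)$ over $\sets P$ and $\sets P_m$. Thus $z^*$ is the best training accuracy, and $z_m$ is the bound proved by all cuts of order at most $m$. By Proposition~\ref{prop:kl} and Pinsker's inequality, every dataset satisfies
\begin{equation}\label{eq:gap}
z_m-z^*\le\sqrt{H_{\max}/(2m)}.
\end{equation}
Random data nearly attain the bound of Proposition~\ref{prop:kl}. For $t\in[-1,1]$, let
\begin{equation}\label{eq:phi}
\varphi(t)=\kl\Big(\frac{1+t}2\,\Big\|\,\frac12\Big)=\frac{(1+t)\ln(1+t)+(1-t)\ln(1-t)}2=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.
\end{equation}

\begin{theorem}\label{thm:random}
Fix $d\ge2$ and $\kappa>0$, and let $\theta$ be the largest number in $(0,1]$ with $\kappa\varphi(\theta)\le2^d-2$. Let $K=2$, and let all features and labels be independent and uniform. Let $F\to\infty$ with $m/\ln F\to\kappa$, $|\sets I|/\ln F\to\infty$ and $\ln|\sets I|=F^{o(1)}$. Then, with probability tending to one, $z^*=1/2+o(1)$ and
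\[
\frac{2^d-2}{2^d+2\theta}\cdot\frac\theta2-o(1)\ \le\ z_m-z^*\ \le\ \frac\theta2+o(1).
\]
\end{theorem}

The proof is in Appendix~\ref{app:random}. For example, take $m=\lfloor(2^d-2)\log_2F\rfloor$, so that $\theta=1$. All cuts of this order together still leave a bound of at least $2^d/(2^d+2)-o(1)$. At depth five this is about $94\%$, while the optimum tends to $50\%$. Since $\varphi(\theta)\le\theta^2\ln2$, the theorem also shows that \eqref{eq:gap} has the right order whenever $\theta<1$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
By \eqref{eq:phi}, $(\theta/2)^2/\varphi(\theta)\to1/2$ as $\theta\to0$. So we can choose a large $d$, a small $\theta\in(0,1)$ and $\varepsilon>0$ with
\[
\varepsilon<\frac{2^d-2}{2^d+2\theta}\cdot\frac\theta2\qquad\text{and}\qquad C\varphi(\theta)<\varepsilon^2.
\]
Apply Theorem~\ref{thm:random} with $\kappa=(2^d-2)/\varphi(\theta)$, $m=\lceil\kappa\ln F\rceil$ and $|\sets I|=F$. For large $F$, some dataset has $z_m-z^*>\varepsilon$. A point $(u,g)\in\sets P_m$ attaining $z_m$ is then $\varepsilon$-infeasible. By \eqref{eq:hmax}, $H(u)\le(1+o(1))m\varphi(\theta)$. Hence $m_0+CH(u)/\varepsilon^2\le m$ for large $F$.
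\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:random} hold with the same proofs if only leaves may predict, as in the balanced model of \citet{agv25}.

\appendix

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

Write \eqref{eq:nested} as $\alpha^\top g\le\pi^\top u$. We check validity, list trees at which the inequality is tight, deduce that it spans an extreme ray of $\sets Q$, and then treat separation.

\paragraph{Validity.} We have $\pi\ge0$. This is clear at $n\in\sets U$. At $n\in\sets W\setminus\sets U$, neither child is in $\sets U$, so both children have $v\ge1$ on nonempty sets.

We verify \eqref{eq:pot} for the values \eqref{eq:v}. At $n\notin\sets W$, the constraints are the recursion for $\nu$. At $n\in\sets W$, they are trivial for $S=\emptyset$. For $S\ne\emptyset$ we have $v_n(S)=v_n(J)$. Then \eqref{eq:pot2} holds because $v$ is monotone in $S$. Constraint \eqref{eq:pot1} holds because the labels in $J$ are distinct and $v_n(J)+\pi_{ny^i}=1$ for $i\in J$. Finally, $v_1(J)=0$. Lemma~\ref{lem:pot} gives validity.

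\paragraph{Tight Trees.} Call $T$ \emph{tight} if $\alpha^\top c(T)=\pi^\top T$. For $n\in\sets W$, let $T_n$ branch at the strict ancestors of $n$ so that all of $J$ reaches $n$, and let it be idle elsewhere. Its cost telescopes to $\pi^\top T_n=v_n(J)$. The following trees are tight.
\begin{description}
\item[1] For $n\in\sets W$ and $i\in J$, add to $T_n$ the prediction $y^i$ at $n$. The cost is $1$, and $i$ is the only datapoint of $J$ classified correctly.
\item[2] For $n\in\sets W\cap\sets N$ and $f\in\sets F$, add to $T_n$ a branching on $f$ at $n$. Complete each child $n'$, which receives a set $S\subseteq J$, as follows. Leave it idle if $S=\emptyset$ or $n'\in\sets U$. Otherwise, predict the label of a member of $S$ if $n'\in\sets W$, and use a subtree attaining $\nu_{n'}(S)$ if $n'\notin\sets W$. The completion uses only decisions with coefficient zero and classifies exactly $v_{n'}(S)$ datapoints of $S$ correctly. So both sides equal $v_{\ell(n)}(J_f^0)+v_{r(n)}(J_f^1)$.
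\end{description}

\paragraph{Extremality.} Suppose that $(\alpha,\pi)$ is the sum of two elements of $\sets Q$, and let $(\alpha',\pi')$ be one of them. It vanishes wherever $(\alpha,\pi)$ does, and $\alpha'^\top c(T)=\pi'^\top T$ for every tight tree.

We claim that $\alpha'=\sigma\alpha$ for some scalar $\sigma$. This is immediate if $|J|=1$. Otherwise, take $n\in\sets W\setminus\sets U$. The trees of type~1 at $n$ give $\alpha'_i=\pi'^\top T_n$ for all $i\in J$, as claimed.

It follows that $(\pi'-\sigma\pi)^\top T=0$ for every tight tree. Apart from $(n,f)$, a tree of type~2 uses only branchings at strict ancestors of $n$ and decisions on which $\pi$ and $\pi'$ both vanish. Induction on the depth of $n$ gives $\pi'_{nf}=\sigma\pi_{nf}$ for all $n\in\sets W\cap\sets N$ and all $f$. The trees of type~1 then give $\pi'_{ny^i}=\sigma\pi_{ny^i}$. Hence $(\alpha',\pi')=\sigma(\alpha,\pi)$, and \eqref{eq:nested} defines a facet by Lemma~\ref{lem:cone}.

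\paragraph{Separation.} The function $\nu_n$ depends only on the depth of $n$. Its recursion tabulates it on all subsets of $J$ with $\sets O(|J|Fd\,2^{|J|})$ operations. Give each node one of the three statuses in \eqref{eq:v}. The right hand side of \eqref{eq:nested} has one term per node, which depends only on the statuses of that node and its children. The conditions that $\sets U\subseteq\sets W$ be admissible are local in the same sense. We can thus minimize the right hand side from the leaves up. The state of a node is its status, plus one bit that records whether its subtree meets $\sets W\setminus\sets U$. Each node takes $\sets O(|J|F)$ operations.\qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

We first prove the upper bound. We then construct a distribution for the feature values that one datapoint sees in a tree, and use it to build a point of $\sets P_m$.

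\subsection{The Upper Bound}

There are $F^{\sets O(1)}$ trees. For each of them, the values $c^i(T)$ are independent with mean at most $1/2$. Since $|\sets I|/\ln F\to\infty$, Hoeffding's inequality and a union bound give $z^*\le1/2+o(1)$ with probability tending to one. Predicting the majority label gives $z^*\ge1/2$.

Suppose that $z_m>z^*$. Apply Proposition~\ref{prop:kl} with uniform $\alpha$ to a point attaining $z_m$. Since $\avg(\hat g)\le z^*$, we get $\kl(z_m\|z^*)\le H_{\max}/m$. Therefore $\varphi(2z_m-1)\le(2^d-2)/\kappa+o(1)$. As $\varphi$ is continuous and strictly increasing on $[0,1]$, and $z_m\le1$, we conclude that $z_m\le(1+\theta)/2+o(1)$.

\subsection{A Distribution with Uniform Marginals}

Take $\sets K=\{-1,1\}$. From now on, we only use trees that branch at every internal node, predict $-1$ at left leaves, and predict $1$ at right leaves. Let $\sets B$ be the set of the $B=2^{d-1}$ parents of leaves.

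For $\xi\in\{-1,1\}^{\sets N}$, walk down from the root, going left at $n$ if $\xi_n=-1$ and right otherwise. Let $\tau(\xi)$ be the value of $\xi_n$ at the node $n\in\sets B$ that is reached. A tree $T$ with features $(f_n)_{n\in\sets N}$ then predicts $\tau(\xi^i(T))$ for datapoint $i$, where $\xi^i_n(T)=2x^i_{f_n}-1$. Let $\UU$ be the uniform distribution on $\{-1,1\}^{\sets N}$. A subscript $A\subseteq\sets N$ denotes restriction to the coordinates in $A$.

\begin{lemma}\label{lem:test}
For $t\in(0,1)$, there is a distribution $\PP$ with full support on $\{-1,1\}^{\sets N}$ such that
\begin{enumerate}[label=(\roman*)]\setlength\itemsep{0em}
\item each coordinate is uniform;
\item $\PP(\tau=1)=p(t):=\dfrac12+\dfrac t2\cdot\dfrac{2^d-2}{2^d+2t}$;
\item $D_A:=D(\PP_A\|\UU_A)\le\dfrac{|A|-1}{2^d-2}\,\varphi(t)$ whenever $|A|\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $A$ with $|A|\ge2$, and let $\tau_A=\E_\UU[\tau\mid\xi_A]$. We first show that
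\begin{equation}\label{eq:rho}
\E_\UU[\tau_A^2]\le\frac{|A|-1}{2^d-2}.
\end{equation}
Let $\tau^n$ be the analogue of $\tau$ for the walk started at $n\in\sets N$, and let $\rho_n=\E_\UU\big[\E_\UU[\tau^n\mid\xi_A]^2\big]$. Let the subtree of $n$ have $N_n$ internal nodes, of which $A_n$ are in $A$. We prove by induction that $\rho_n\le A_n/N_n$.

For $n\in\sets B$ this holds with equality. Otherwise $N_n\ge3$, and $\xi_n$ selects one of $\tau^{\ell(n)}$ and $\tau^{r(n)}$. These two functions have mean zero and depend on disjoint sets of coordinates that exclude $n$. Each child has $(N_n-1)/2$ internal nodes in its subtree. Therefore
\[
\rho_n=\frac{\rho_{\ell(n)}+\rho_{r(n)}}2\le\frac{A_n-1}{N_n-1}\quad\text{if }n\in A,\qquad
\rho_n=\frac{\rho_{\ell(n)}+\rho_{r(n)}}4\le\frac{A_n}{2(N_n-1)}\quad\text{if }n\notin A.
\]
Both bounds are at most $A_n/N_n$. At the root, both imply \eqref{eq:rho}, since $N_1-1=2^d-2$ and $|A|/2\le|A|-1$.

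Let $\widetilde\PP$ have density $1+t\tau$ with respect to $\UU$, so that $\widetilde\PP_A$ has density $1+t\tau_A$. Changing the signs of all coordinates in $\sets B$ negates $\tau$ and $\tau_A$. Thus $\tau_A$ has a symmetric law under $\UU$, and the series \eqref{eq:phi} gives
\begin{equation}\label{eq:tilde}
D(\widetilde\PP_A\|\UU_A)=\E_\UU[\varphi(t\tau_A)]\le\varphi(t)\,\E_\UU[\tau_A^2].
\end{equation}

Under $\widetilde\PP$, the mean of $\tau$ is $t$. The mean of $\xi_n$ is $t/B$ for $n\in\sets B$, and $0$ otherwise. To remove this bias, draw $\xi$ from $\widetilde\PP$ and overwrite each coordinate in $\sets B$ by $-1$, independently with probability $s=t/(B+t)$. Let $\PP$ be the resulting law, which has full support. For $n\in\sets B$, the mean of $\xi_n$ is now $(1-s)t/B-s=0$, which proves (i). The mean of $\tau$ is $(1-s)t-s=t(B-1)/(B+t)$, which proves (ii).

The same overwriting turns $\UU$ into a product distribution $\UU'$. By (i) and the data processing inequality,
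\[
D(\PP_A\|\UU_A)+\sum_{n\in A}D(\UU_n\|\UU'_n)=D(\PP_A\|\UU'_A)\le D(\widetilde\PP_A\|\UU_A).
\]
Together with \eqref{eq:rho} and \eqref{eq:tilde}, this proves (iii).
\end{proof}

\subsection{The Lower Bound}

Fix $t\in(0,\theta)$ and $\delta>0$. We show that $z_m\ge p(t)-2\delta$ with probability tending to one. Letting $t\to\theta$ and $\delta\to0$ then proves the theorem. We condition on the labels, and all estimates are uniform in them.

Let $\PP^{1}$ be the distribution of Lemma~\ref{lem:test}, and let $\PP^{-1}$ be its image under the sign change on $\sets B$. Then $\PP^y(\tau=y)=p(t)$ for both labels $y$.

\paragraph{The Fractional Point.} Since $\kappa\varphi(t)<2^d-2$, we can fix $\eta>0$ with
\begin{equation}\label{eq:eta}
\kappa\Big(\frac{\varphi(t)}{2^d-2}+\eta\Big)<1-\eta.
\end{equation}
Form $R=\lfloor F^\eta\rfloor$ \emph{batches} of features. Each batch has one \emph{pool} of $M=\lfloor F/(2^dR)\rfloor=F^{1-\eta+o(1)}$ features for every $n\in\sets N$, and all pools are disjoint. Define $u\in\Delta$ by $b_{nf}=1/(RM)$ for every $f$ in a pool of $n$, with the leaf predictions fixed above and all other entries zero. This vector does not depend on the data.

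\paragraph{Weights for One Batch.} Fix a set $J$ of size $m$ and a batch. Consider the $M^{|\sets N|}$ trees that take each feature $f_n$ from the pool of $n$ in this batch. For such a tree and $\emptyset\ne A\subseteq\sets N$, let
\[
\Lambda_A(T)=\prod_{i\in J}2^{|A|}\,\PP^{y^i}_A\big(\xi_A^i(T)\big).
\]
By Lemma~\ref{lem:test}(i), $\Lambda_A=1$ if $|A|=1$. Call $T$ \emph{typical} if $\Lambda_A(T)\le e^{m(D_A+\eta)}$ for all $A$ with $|A|\ge2$. Set $W(T)=\Lambda_{\sets N}(T)$ if $T$ is typical, and $W(T)=0$ otherwise.

For fixed $T$, the vectors $\xi^i(T)$ are independent and uniform. Weighting by $\Lambda_{\sets N}(T)$ makes them independent with laws $\PP^{y^i}$. Under these laws, $\ln\Lambda_A$ is a sum of $m$ independent, bounded terms with mean $D_A$. By the law of large numbers, $T$ is then atypical with probability $o(1)$. Hence
\begin{equation}\label{eq:first}
\E W(T)=1-o(1),\qquad \E[W(T)c^i(T)]\ge p(t)-o(1)\quad\forall i\in J.
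\end{equation}

Let two trees $T,T'$ use the same feature exactly at the nodes of $A\ne\emptyset$. Given the shared columns of the data, $W(T)$ and $W(T')$ are independent and have the same conditional mean $G$. We have $G\le\Lambda_A(T)$, and so $\E G\le1$. If $|A|=1$, then $G\le1$. If $|A|\ge2$, then $G\le e^{m(D_A+\eta)}$, because $G=0$ when $\Lambda_A(T)$ exceeds this value. So $\E[W(T)W(T')]=\E G^2$ is at most $1$ in the first case, and at most $e^{m(D_A+\eta)}$ in the second.

For $f$ in the pool of $n$, let $Z_{nf}$ be the average of $W(T)$ over the trees with $f_n=f$. Among the ordered pairs of such trees, a fraction of at most $M^{1-|A|}$ agree exactly on a given set $A\ni n$. By Lemma~\ref{lem:test}(iii) and \eqref{eq:eta},
\[
\E Z_{nf}^2\le1+\sum_{A\ni n,\ |A|\ge2}\Big(M^{-1}e^{m(\varphi(t)/(2^d-2)+\eta)}\Big)^{|A|-1}=1+o(1).
\]
Since $\E Z_{nf}=1-o(1)$ by \eqref{eq:first}, it follows that $\E|Z_{nf}-1|=o(1)$.

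We now scale down the weights so that no feature is overused. Let
\[
\mu(T)=\frac{M^{-|\sets N|}\,W(T)}{\max\{1,\max_nZ_{nf_n}\}}.
\]
Before scaling, the trees with $f_n=f$ have total weight $Z_{nf}/M$. So their $\mu$-mass is at most $1/M$, and the total mass of $\mu$ is at most $1$. The weight lost by scaling satisfies
\[
\sum_T\big(M^{-|\sets N|}W(T)-\mu(T)\big)\le\sum_{n,f}\frac{Z_{nf}}M\Big(1-\frac1{\max\{1,Z_{nf}\}}\Big)=\frac1M\sum_{n,f}(Z_{nf}-1)^+,
\]
where $f$ ranges over the pool of $n$. The right hand side has expectation $o(1)$. By \eqref{eq:first}, for each $i\in J$ the variable $Y^i=\sum_T\mu(T)c^i(T)$ lies in $[0,1]$ and has mean at least $p(t)-\delta$ for large $F$.

\paragraph{All Sets at Once.} Let $\bar\mu_J$ be the average of the measures $\mu$ over the $R$ batches. By construction, $\sum_T\bar\mu_J(T)\,T\le u$ componentwise. The batches use disjoint features, so their variables $Y^i$ are independent. By Hoeffding's inequality, the bound
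\begin{equation}\label{eq:all}
\sum_T\bar\mu_J(T)c^i(T)\ge p(t)-2\delta
\end{equation}
fails with probability at most $e^{-2R\delta^2}$. There are at most $m|\sets I|^m=\exp(F^{o(1)})$ pairs $(J,i)$ with $|J|=m$ and $i\in J$, while $R=\lfloor F^\eta\rfloor$. So, with probability tending to one, \eqref{eq:all} holds for all of them.

On this event, let $g=(p(t)-2\delta)\mathbf 1$. Take any cut $(\alpha,\pi)$ of order at most $m$, and a set $J$ of size $m$ containing its support. Since $\alpha,\pi\ge0$,
\[
\alpha^\top g\le\sum_T\bar\mu_J(T)\,\alpha^\top c(T)\le\sum_T\bar\mu_J(T)\,\pi^\top T\le\pi^\top u.
\]
Thus $(u,g)\in\sets P_m$, and $z_m\ge p(t)-2\delta$.\qed

\end{document}
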